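# ELEMENTARY PROOFS OF THE OPTIMALITY CONDITIONS AND OF UNIQUENESS IN MINIMUM TRACE FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

Short proofs are given for the theorems of Della Riccia and Shapiro on minimum trace factor analysis, with or without the constraint that the unique variances be non-negative. For a nonzero weight vector, their optimality conditions are obtained by minimizing one quadratic function. No separation theorem, duality theorem or multiplier rule is used, and the covariance matrix may be singular. For weights without zero components, uniqueness follows independently from one matrix identity. A short proof of their theorem on minimum rank is also included.

Key words: factor analysis, minimum trace, constrained minimum trace, optimality conditions, uniqueness, minimum rank.

## Introduction

Let $\Sigma$ be an $n\times n$ covariance matrix, that is, any Gramian (symmetric positive semidefinite) matrix. Factor analysis writes

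$$\Sigma=(\Sigma-D)+D \tag{1}$$

with $D$ diagonal and $\Sigma-D$ Gramian. Minimum trace factor analysis (MTFA), studied by Ledermann [1939] and Bentler [1972], makes the trace, or a weighted trace, of $\Sigma-D$ as small as possible. The constrained version (CMTFA) of Jackson and Agunwamba [1977] and Bentler and Woodward [1980] requires in addition that $D$ have no negative entries. Minimum rank factor analysis (MRFA) minimizes the rank instead.

The central result of Della Riccia and Shapiro [1982] is a necessary and sufficient condition for optimality (their Theorem 3), from which they deduce uniqueness (their Theorem 4). Their proof rests on the subdifferential formula for a maximum of convex functions and on the nonsmooth multiplier rule. Ten Berge, Snijders and Zegers [1981] reached closely related results through an auxiliary criterion for a matrix to be Gramian. Today the condition is usually read off from strong duality in semidefinite programming [e.g., Saunderson, Chandrasekaran, Parrilo & Willsky, 2012]. That derivation is brief because the necessity of the condition is an instance of the theorem quoted, which in turn is normally proved by separating convex sets.

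The proof below minimizes a quadratic function that measures the failure of the condition, and shows that the residual would improve the solution unless it vanished. The ideas behind it have precedents. Dax [1997] proves Farkas' lemma from the residual of a least squares problem. Our function is, up to a constant, the augmented Lagrangian [Hestenes, 1969] of the dual problem, and adding the residual is a proximal point step [Rockafellar, 1976; for semidefinite programs see Henrion & Malick, 2011]. Here this device is used to prove that the multipliers exist, and none of its theory is needed.

Uniqueness has also been treated by Hakim, Lochard, Olivier and Térouanne [1976] and, for the Max-Cut relaxation, by Delorme and Poljak [1993]. The proof closest to ours is the version of Delorme and Poljak's argument in de Carli Silva and Tunçel [2018]. It perturbs the midpoint of two solutions, using the absolute value of their difference, and verifies feasibility by a null space decomposition and an eigenvalue estimate. We add the *square* of the difference, and the verification becomes an identity.

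Vectors are columns, $t$ denotes transposition, and vector inequalities hold coordinatewise. The diagonal matrices with diagonals $d,e,h$ are $D,E,H$. We write $u^2$ for the vector of squared coordinates of $u$, $\delta(X)$ for the vector of diagonal entries of $X$, $N(A)$ for the null space of $A$, and $\xi_j$ for the $j$th coordinate vector. The least eigenvalue of $\Sigma-D$ is $\lambda(d)$.

## Gramian Matrices

Apart from the Bolzano–Weierstrass theorem, only the following consequences of the spectral theorem are required. A Gramian matrix $X$ can be written as $\sum_{i=1}^k x_ix_i^t$, and then

$$\delta(X)=\sum_{i=1}^k x_i^2,\qquad \operatorname{tr}(AX)=\sum_{i=1}^k x_i^tAx_i. \tag{2}$$

In particular, no entry of $X$ exceeds $\operatorname{tr}X$ in absolute value. If $A$ is Gramian, then $x^tAx=0$ only for $x\in N(A)$. Hence $\operatorname{tr}(AX)\ge0$, with equality only if every $x_i$ lies in $N(A)$.

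## Optimality Conditions and Uniqueness

Call $d$ *feasible* if $\Sigma-D$ is Gramian and, in CMTFA, also $d\ge0$. Given a weight vector $w$, a *solution* is a feasible $d$ that maximizes

$$w^tDw=d^tw^2. \tag{3}$$

Both problems are treated together. Call a pair $(X,\alpha)$ *admissible* if $X$ is Gramian and the vector $\alpha$ satisfies $\alpha\ge0$ in CMTFA, or $\alpha=0$ in MTFA. For a fixed feasible $d^*$, put

$$h=w^2+\alpha-\delta(X),\qquad g=\operatorname{tr}[(\Sigma-D^*)X]+\alpha^td^*,\qquad F=g+\tfrac12h^th. \tag{4}$$

On admissible pairs both terms of $g$ are non-negative. The optimality condition will say that $F$ vanishes at some admissible pair.

*Lemma 1.* $F$ attains its minimum over the admissible pairs.

*Proof.* The admissible pairs form a closed set, so it suffices to find a bounded minimizing sequence. Along any minimizing sequence $g$ and $h$ are bounded. By (4), so is

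$$\operatorname{tr}(\Sigma X)=g+(w^2-h)^td^*. \tag{5}$$

This bounds $X$ if $\Sigma$ is nonsingular. In MTFA, $X$ is bounded for any $\Sigma$, since $\delta(X)=w^2-h$. A bound on $X$ also bounds $\alpha=\delta(X)+h-w^2$.

There remains CMTFA with singular $\Sigma$. Let $Q$ be the orthogonal projector onto $N(\Sigma)$, let $P=I-Q$, and replace each pair of the sequence by

$$X'=PXP+cQ,\qquad \alpha'=\delta(X')+h-w^2 .$$

If $Q_{jj}=0$, then $P\xi_j=\xi_j$ and $\alpha'_j=\alpha_j$. For all other $j$, one sufficiently large constant $c>0$ makes $\alpha_j'\ge0$ throughout the sequence. So the new pairs are admissible. They have the same $h$ and the same $\operatorname{tr}(\Sigma X)$, hence by (5) the same $F$. They are bounded, because $\Sigma-\mu P$ is Gramian for some $\mu>0$, which gives $\mu\operatorname{tr}(PXP)\le\operatorname{tr}(\Sigma X)$. □

*Theorem 1* (*optimality conditions*). Let $\Sigma$ be Gramian and $w\ne0$. Then $d^*$ solves CMTFA if and only if $\lambda(d^*)=0$, $d^*\ge0$, and

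$$w^2=\sum_{i=1}^k x_i^2-\alpha \tag{6}$$

for some $x_1,\dots,x_k\in N(\Sigma-D^*)$ and some $\alpha\ge0$ with $\alpha_j=0$ whenever $d_j^*>0$. The same holds for MTFA with $\alpha=0$ and without the requirement $d^*\ge0$.

*Proof.* If the conditions hold, then $d^*$ is feasible, and every feasible $d$ satisfies

$$(d^*-d)^tw^2=\sum_{i=1}^k x_i^t(\Sigma-D)x_i+\alpha^td\ \ge\ 0 .$$

Conversely, let $d^*$ be a solution and let $(X,\alpha)$ minimize $F$. The derivative of $F(X+\varepsilon Y,\alpha+\varepsilon\beta)$ at $\varepsilon=0$ is

$$\operatorname{tr}[(\Sigma-D^*-H)Y]+\beta^t(d^*+h). \tag{7}$$

It is non-negative whenever the perturbed pair is admissible for small $\varepsilon>0$.

Taking $(Y,\beta)=(xx^t,0)$ with arbitrary $x$ shows that $\Sigma-D^*-H$ is Gramian. In CMTFA, taking $(0,\xi_j)$ shows that $d^*+h\ge0$. Thus $d^*+h$ is feasible, and the optimality of $d^*$ gives $h^tw^2\le0$. Taking $(Y,\beta)=(-X,-\alpha)$ gives $g+h^t(h-w^2)\le0$. Therefore

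$$g+h^th\ \le\ h^tw^2\ \le\ 0, \tag{8}$$

so that $h=0$ and $g=0$.

Write $X=\sum x_ix_i^t$. By (2), $h=0$ is equation (6), while $g=0$ says that every $x_i\in N(\Sigma-D^*)$ and that $\alpha^td^*=0$. Since $w\ne0$, some $x_i$ is nonzero, and so $\lambda(d^*)=0$. □

*Remark 1.* This is Theorem 3 of Della Riccia and Shapiro together with their Remark 1. The assumption $w\neq0$ is tacit there and is needed only for $\lambda(d^*)=0$: when $w=0$, every feasible point is a solution. Their proof uses the Slater condition, which in CMTFA holds only for nonsingular $\Sigma$. For such $\Sigma$ the second paragraph of the proof of Lemma 1 can be omitted.

*Corollary 1.* If $w\ne0$ and $d^*$ solves either problem, then some $x\in N(\Sigma-D^*)$ is nonzero in every coordinate in which $w$ is nonzero.

*Proof.* By (6), each such coordinate of $x=\sum_i s^ix_i$ is a nonzero polynomial in $s$. Choose $s$ to avoid their roots. □

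The next proof uses none of the preceding results.

*Theorem 2* (*uniqueness*). Let $\Sigma$ be Gramian. If $w$ has no zero components, then MTFA and CMTFA each have exactly one solution.

*Proof.* The point $0$ is feasible, and every feasible $d$ satisfies $d\le\delta(\Sigma)$. Hence the feasible points with $d^tw^2\ge0$ form a nonempty compact set, and a solution exists.

Let $d^*$ and $d$ be solutions, and put $A=\Sigma-D^*$, $B=\Sigma-D$. Take $\varepsilon>0$ so small that no eigenvalue of $A$ or $B$ exceeds $1/(4\varepsilon)$, and set

$$e=\tfrac12(d^*+d)+\varepsilon(d^*-d)^2 .$$

Since $(A-B)^2+(A+B)^2=2A^2+2B^2$,

$$\Sigma-E=\tfrac12(A-4\varepsilon A^2)+\tfrac12(B-4\varepsilon B^2)+\varepsilon(A+B)^2. \tag{9}$$

All three terms are Gramian, and in CMTFA $e\ge0$. So $e$ is feasible. Its value $e^tw^2$ is the maximum plus $\varepsilon\sum_jw_j^2(d_j^*-d_j)^2$, which forces $d=d^*$. □

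## The Connection With MRFA

For completeness we prove the remaining results of Della Riccia and Shapiro, their Theorem 5 and Corollary 2. The use of a common null vector is theirs. Their partitioned matrices and Schur complements are replaced by a test vector.

*Theorem 3.* Let $A=\Sigma-D^*$ and $B=\Sigma-D$ be Gramian, of ranks $r_1$ and $r_2$. Suppose that

(a) $r_1+r_2<n$, and

(b) no principal minor of $A$ of order $r_1$ vanishes.

Then $d^*\ge d$ and $r_1\le r_2$.

*Proof.* By (b), any $r_1$ columns of $A$ form a basis of its column space. By (a), $A$ and $B$ have a common null vector $x\ne0$, which must therefore have more than $r_1$ nonzero coordinates. Since $(D^*-D)x=0$, the vectors $d^*$ and $d$ agree on some set $J$ of $r_1$ indices.

For $i\notin J$, expressing column $i$ of $A$ through the columns in $J$ gives $y\in N(A)$ with $y_i=1$ and with zero coordinates outside $J\cup\{i\}$. Then

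$$d_i^*-d_i=y^t(B-A)y=y^tBy\ge0. \tag{10}$$

Thus $d^*\ge d$, that is, $B-A$ is Gramian. Hence $N(B)\subseteq N(A)$ and $r_1\le r_2$. □

*Corollary 2.* If $\Sigma-D^*$ is Gramian of rank $r_1<n/2$ and satisfies (b), then $d^*$ is the only solution of minimum rank.

*Proof.* If $\Sigma-D$ is Gramian of rank $r_2\le r_1$, then (a) holds and the inclusion $N(B)\subseteq N(A)$ is an equality. So (10) vanishes for every $i\notin J$, and $d=d^*$. □

## Conclusion

For any Gramian $\Sigma$ and any $w\ne0$, the optimality conditions of MTFA and CMTFA follow from the existence of a minimum of one quadratic function and from three of its directional derivatives. These replace the convex analysis of the original proof and the duality theorem of later ones. When no weight is zero, uniqueness reduces to identity (9), which needs neither the optimality conditions nor any analysis of null spaces. It depends only on the fact that the square of a diagonal matrix is diagonal and non-negative.
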